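# Pure-Strategy Equilibria in Private Common Agency with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In private common agency each principal can condition her bid only on a part of the agent's action. I prove that such games have a subgame perfect equilibrium in pure strategies under arbitrary externalities, in actions as well as in bids. I assume complete information, bounded bids, continuous utilities with opposing monotonicity, and an action set that is finite or a product of compact metric spaces. The only further assumption, which cannot be dropped, is that a principal's bid has no income effect on the choices she cannot contract on. With quasi-linear utilities the bounds on bids are unnecessary. The equilibrium relies on the way the agent breaks ties. In finite quasi-linear games with two principals and generic preferences of the agent, approximate equilibria exist that do not rely on tie-breaking. With three principals this fails on an open set of games.

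## 1 Introduction

In a common agency game several principals offer payments to one agent in order to influence his decision. The usual way to solve such a game is to look for a truthful equilibrium. Bernheim and Whinston (1986) introduced this concept, and Dixit et al. (1997) extended it beyond quasi-linear utility.

Boultzis (2020) extends their analysis in two directions. In public games, where bids may depend on the whole action of the agent, he allows principals to care about each other's bids. In private games, where each bid depends on one component of the action, he allows general utility functions but no externalities. In both cases he studies the properties that truthful equilibria have when they exist.

Many markets combine private contracts with externalities. A retailer's tariff depends on her own order, while her profit depends on the orders of her rivals. A firm bids for its own package of licences, but cares about who obtains the others and what they pay. Do such games have any equilibrium in pure strategies?

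There is reason to doubt it. If the agent is indifferent among actions, each principal can buy her preferred component for a penny. The principals then seem to be playing an arbitrary game among themselves, which could be matching pennies. The truthful construction also breaks down, because the value of a trade to a principal depends on how the agent adjusts his other trades.

I show that a pure-strategy equilibrium nevertheless exists (proposition 3). The number of principals is arbitrary, and externalities may have any sign and size. No concavity, symmetry or single crossing is needed. Besides continuity, monotonicity and bounded bids, I make two assumptions. The action set is finite or a product of compact metric spaces. Also, for a given trade with one principal, the amount she pays does not change the agent's other choices. Every quasi-linear agent has the latter property.

The proof uses two ideas. First, bids are truthful relative to a fallback utility, which may lie strictly below the equilibrium utility. This gap is unavoidable. Second, I let the agent choose with a little noise, and let each principal bid a low quantile of her willingness to pay. Each principal is then rarely disappointed, so some action disappoints nobody. This produces one action that supports all the bids, where a fixed point based on averages would produce a lottery.

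Earlier existence results are of three kinds. The first concerns games in which each principal can contract on everything she cares about, as in Bernheim and Whinston (1986) and Chiesa and Denicolò (2009). The second allows externalities in special environments. Martimort and Stole (2003) construct equilibria in a symmetric model of nonlinear pricing and show the importance of offers that are never accepted. Jehiel and Moldovanu (1996), Funk (1996) and Paes Leme et al. (2012) treat first-price auctions of a single object. The third kind is general but allows mixed strategies, as in Carmona and Fajardo (2009). Like Simon and Zame (1990), I treat the tie-breaking rule as part of the solution.

Two other papers are close. Segal and Whinston (2003) bound the equilibrium outcomes of bilateral contracting with externalities. Feng (2026) identifies conflicts among principals over the agent's ties as the obstacle to combining best responses into an equilibrium, and gives conditions that remove it. To my knowledge, pure-strategy existence in private games with arbitrary externalities has not been established before, even with quasi-linear utilities and finitely many actions.

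Section 2 sets out the model and section 3 states the results. Section 4 removes the bounds on bids. Section 5 examines the assumptions and the role of ties. Section 6 gives applications and section 7 concludes. The main proof is in appendix A and the remaining proofs are in appendix B.

## 2 Model

### 2.1 Setting

There is one agent, indexed by $0$, and there are $n$ principals, indexed by $i$. Information is complete.

***Agent.*** The agent chooses an action $a$ from a nonempty compact metric space $A$.

***Principals.*** Principal $i$ can contract on $a_i=\pi_i(a)$, where $\pi_i$ is a continuous map from $A$ onto a compact metric space $S_i$. I call an element of $S_i$ a *trade*. The game is *public* if every $\pi_i$ is one-to-one. Principal $i$ chooses a bidding function $b_i:S_i\to R$, and I write $b(a)=(b_1(a_1),\dots,b_n(a_n))$. Her bids are limited by continuous functions $\underline b_i\le \overline b_i$ from $S_i$ to a compact interval $I$.

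**Definition 1.** *Feasibility*: A bidding function is feasible if it is upper semicontinuous and $\underline b_i(s)\le b_i(s)\le \overline b_i(s)$ for all $s\in S_i$.

Semicontinuity is automatic when $A$ is finite.

***Utilities.*** Each player $j=0,\dots,n$ has a continuous utility function $u_j:A\times I^n\to R$. Thus a principal may care about the whole action and about every bid. The game is *quasi-linear* if
$$u_0=v_0(a)+\sum_i b_i\qquad\text{and}\qquad u_i=v_i(a)-b_i .$$

***Timing.*** The principals announce their bidding functions simultaneously. The agent observes them, chooses $a$ and receives $b(a)$.

### 2.2 Equilibrium

**Definition 2.** *Equilibrium*: Let $b(\cdot)$ be feasible and let $a^o$ be optimal for the agent against it. The pair $(a^o,b(\cdot))$ is an equilibrium if, for every $i$ and every feasible $b_i'(\cdot)$, *some* action $a'$ that is optimal against $(b_i'(\cdot),b_{-i}(\cdot))$ satisfies
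$$u_i(a',b_i'(a'_i),b_{-i}(a'))\le u_i(a^o,b(a^o)).$$

This is subgame perfect equilibrium with all players, including the agent, using pure strategies. The agent answers each unilateral deviation with the corresponding $a'$, and any other deviation with an arbitrary optimal action.

**Definition 3.** *Tie-proof $\varepsilon$-equilibrium*: Let $b(\cdot)$ be feasible and let $a^o$ be optimal against it. The pair is a tie-proof $\varepsilon$-equilibrium if no principal gains more than $\varepsilon$ from any feasible bidding function, *whichever* optimal action the agent then takes.

For $\varepsilon=0$ this is the equilibrium concept of Boultzis (2020). Attar et al. (2022) stress that the difference between such concepts matters for existence. I return to definition 3 in section 5.

### 2.3 Conditionally truthful bids

Fix feasible bidding functions and write $U_j(a)=u_j(a,b(a))$. Define
$$X=\arg\max_{a\in A}U_0(a),\qquad R_i(s)=\arg\max_{a:\,a_i=s}U_0(a).$$
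I call the members of $R_i(s)$ the *completions* of $s$. They are the actions that the agent could choose if he had to make trade $s$ with principal $i$.

**Definition 4.** *Conditional truthfulness*: Let $b(\cdot)$ be feasible and $t\in R^n$. The triple $(a^o,b(\cdot),t)$ is conditionally truthful if the following hold for all $i$ and all $s\in S_i$.

**(T1)** If $b_i(s)<\overline b_i(s)$, then $U_i(a)\le t_i$ for some $a\in R_i(s)$.

**(T2)** If $b_i(s)>\underline b_i(s)$, then $U_i(a)\ge t_i$ for some $a\in R_i(s)$.

**(T3)** $a^o\in X$ and $U_i(a^o)\ge t_i$.

**(T4)** There is an action $f^i\in X$ with $b_i(f^i_i)=\underline b_i(f^i_i)$ and $U_i(f^i)\le t_i$.

I call $t_i$ the *target* of principal $i$. Conditions (T1) and (T2) place each interior bid between her lowest and highest willingness to pay over the completions of the trade. Condition (T3) requires one optimal action that meets all targets. Condition (T4) gives the agent an equally good fallback at which she pays her minimum.

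In a public game, or in a private game without externalities, $U_i$ is constant on $R_i(s)$. Then (T1) and (T2) describe the usual truthful response relative to $t_i$. If also $b_i(a^o_i)<\overline b_i(a^o_i)$, then (T1) and (T3) give $t_i=U_i(a^o)$. Thus definition 4 extends the standard notion.

### 2.4 Additional assumptions

**Assumption A.** *Opposing monotonicity.* The function $u_0$ is strictly increasing in every bid, and each $u_i$ is strictly decreasing in $b_i$.

Under assumption A, $U_0$ is upper semicontinuous, so $X$ and all $R_i(s)$ are nonempty. Markets in which the agent pays the principals are covered by reversing the sign of bids.

**Assumption B.** *No income effects on non-contractible choices.* For each $i$, at least one of the following holds.

**B1.** For all $s\in S_i$ and all feasible $b_{-i}(\cdot)$, the set of maximizers of $u_0(a,x,b_{-i}(a))$ subject to $a_i=s$ is the same for all $x\in[\underline b_i(s),\overline b_i(s)]$.

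**B2.** The function $u_i$ depends only on $a_i$ and $b_i$.

**Assumption C.** *Action set.* One of the following holds.

**C1.** The set $A$ is finite. The maps $\pi_i$ are arbitrary.

**C2.** $A=S_0\times S_1\times\dots\times S_n$ is a product of compact metric spaces, and $\pi_i$ is the projection on $S_i$.

In C2, the factor $S_0$ represents choices on which nobody can contract.

**Proposition 1.** Assumption B holds in each of the following cases.

**(i)** The game is public.

**(ii)** $u_0=F\big(v_0(a)+\sum_i g_i(a_i,b_i)\big)$ with $F$ strictly increasing.

**(iii)** Every $u_i$ depends only on $a_i$ and $b_i$.

Proof: In (i), each trade has only one possible completion. In (ii), $g_i$ is an additive constant once $a_i$ and $b_i$ are fixed. Hence B1 holds in both cases. Case (iii) is B2. Q.E.D.

Cases (i) and (ii) place no restriction on the utilities of the principals.

## 3 Results

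The first result reduces the search for an equilibrium to conditions (T1)–(T4).

**Proposition 2.** *Calculation*

Under assumptions A and B, if $(a^o,b(\cdot),t)$ is conditionally truthful, then $(a^o,b(\cdot))$ is an equilibrium.

Proof: See appendix B.1.

If a deviation by principal $i$ does not raise the agent's utility, he takes the fallback $f^i$. If it does, she must have raised her bid on some trade. He then takes a completion of that trade which, even at the old bid, gave her no more than her target.

The next proposition is the main result of the paper.

**Proposition 3.** *Existence*

Every game that satisfies assumptions A and C has a conditionally truthful triple. Consequently, every game that satisfies assumptions A, B and C has a subgame perfect equilibrium in pure strategies.

Proof: See appendix A.

When principals cannot contract on everything they care about, equilibria need not be efficient. However, the loss can be bounded. In a quasi-linear game, let $V=v_0+v_1+\dots+v_n$ be total surplus, and define
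$$\underline v_i(s)=\min_{a:\,a_i=s}v_i(a),\qquad e_i=\max_{a,a':\,a_i=a_i'}\big(v_i(a)-v_i(a')\big).$$
The number $e_i$ measures the externality that principal $i$ cannot contract on.

**Proposition 4.** *Efficiency*

Consider a conditionally truthful triple of a quasi-linear game, with $b_i(s)<\overline b_i(s)$ for all $i$ and $s$. Then
$$V(a^o)\ \ge\ \sup_{a\in A}\Big[v_0(a)+\sum_i\underline v_i(a_i)\Big]\ \ge\ \max_{a\in A}V(a)-\sum_i e_i. \tag{1}$$

Proof: See appendix B.2.

When all $e_i=0$, this is the efficiency result of Bernheim and Whinston (1986). The term $\sum_i e_i$ cannot be reduced. Take two actions that no principal can tell apart, the second of which gives each principal $e_i$ more and the agent slightly less. The agent always chooses the first.

## 4 Unbounded bids

Models of auctions and vertical contracting usually place no bounds on payments. I therefore consider three variations of a quasi-linear game. Bidding functions remain upper semicontinuous, and the bounds are replaced as follows.

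**(i) Contributions.** A principal may offer any $b_i:S_i\to[0,\infty)$.

**(ii) Package bids.** Each $S_i$ has an isolated point $o_i$, which stands for no contract. A principal may offer any $b_i:S_i\to[0,\infty)$ with $b_i(o_i)=0$.

**(iii) Tariffs.** Assumption C2 holds and each $S_i$ has an isolated point $o_i$. A principal may offer any $b_i:S_i\to[-\infty,\infty)$ with $b_i(o_i)=0$. The value $-\infty$ means that the trade is not offered.

**Proposition 5.** *Existence without bounds*

Every quasi-linear game that satisfies assumption C has an equilibrium in each of the variations (i)–(iii). In (i) and (iii), the equilibrium can be chosen to satisfy (1).

Proof: See appendix B.3.

## 5 Discussion

I first show that targets cannot be required to equal equilibrium utilities, as they do in the standard theory.

**Example 1**

The agent keeps an object ($a=0$) or delivers it to principal 1 or 2. Each principal can contract only on whether she receives it. Utilities are quasi-linear and bids are contributions. Over the actions $0,1,2$, let
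$$v_0=(0,-1,-1),\qquad v_1=(0,2,3),\qquad v_2=(0,-3,0).$$
Let $x_i$ be the bid of $i$ for receiving the object minus her bid for not receiving it. Relative to action $0$, action $i$ gives the agent $x_i-1$.

Action $0$ is not an equilibrium outcome, because principal 1 could buy the object for $3/2$. Action $1$ is not one either. Principal 2 would outbid unless $x_1\ge3$, and then principal 1 would do better by bidding zero.

So the action is $2$, and $x_2\ge1$. If $x_1<1$, principal 2 gains by withdrawing her bids. Hence $x_1\ge1$. In every equilibrium, therefore, principal 1 makes a positive bid whose acceptance would leave her at least $2$ below her equilibrium utility. Condition (T2) fails for $t_1=U_1(a^o)$.

On the other hand, let both principals bid $1$ for the object and $0$ otherwise. With $a^o=2$, $t=(1,-1)$, $f^1=0$ and $f^2=1$, these bids are conditionally truthful.

The next example shows that assumption B cannot be dropped.

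**Example 2**

There are two actions, $H$ and $T$, which neither of two principals can tell apart. Bids lie in $[0,3]$. With $B=b_1+b_2$, let
$$u_0(T,b)=B,\qquad u_0(H,b)=B+\tfrac1{10}(B-1)(2-B).$$
Principal 1 receives $3$ from $H$ and principal 2 receives $3$ from $T$. Each receives $0$ otherwise and pays her bid. Assumptions A and C hold. The agent strictly prefers $H$ if $1<B<2$, and strictly prefers $T$ if $B<1$ or $B>2$.

In an equilibrium the losing principal bids zero. Suppose the action is $T$. If $b_2<2$, principal 1 can obtain $H$ for less than $2$. If $b_2\ge2$, principal 2 can keep $T$ for free. Suppose instead that the action is $H$. Then $b_1\ge1$, and principal 2 can obtain $T$ for $3/2$. Thus there is no equilibrium.

Assumption C cannot be weakened to compactness either. Let $A=([0,1]\times\{0\})\cup\{(0,1)\}$, with one principal who contracts on the first coordinate and bids in $[0,2]$. Let $(v_0,v_1)$ equal $(0,3-s)$ at $(s,0)$ and $(1,0)$ at $(0,1)$. The principal can obtain payoffs arbitrarily close to $2$, but cannot reach $2$.

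I turn now to ties. Proposition 2 lets an indifferent agent act against a deviator. With two principals, this device can generically be replaced by strict incentives.

**Proposition 6.** *Two principals*

Consider a quasi-linear game with contributions, two principals and finite $A$. Suppose that the numbers $v_0(a)$, $a\in A$, are linearly independent over the rationals, as they are for Lebesgue almost every $v_0$. Then for every $\varepsilon>0$ there is a tie-proof $\varepsilon$-equilibrium in which the agent's optimal action is unique and satisfies (1).

Proof: See appendix B.4.

This result does not extend to three principals.

**Example 3**

Let $A=\{0,1,2,3\}$. Principal $i\in\{1,2,3\}$ can contract only on whether $a\in\{0,i\}$. Utilities are quasi-linear, bids are contributions, $v_0=0$ and
$$v_1=(0,0,1,-1),\qquad v_2=(0,-1,0,1),\qquad v_3=(0,1,-1,0).$$
Zero bids, with $a^o=0$ and $t=0$, are conditionally truthful. However, appendix B.5 shows that there is no tie-proof $\varepsilon$-equilibrium for $\varepsilon<1$. If all values of $v_0,\dots,v_3$ are changed by at most $\rho$, there is still none for $\varepsilon<1-6\rho$.

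Hence no general existence theorem is possible under definition 3, even for approximate equilibria of generic games.

## 6 Applications

### 6.1 Vertical contracting

A manufacturer deals with $n$ retailers. The terms of trade with retailer $i$, such as quantities and qualities, lie in a compact metric space. Each retailer offers a tariff, and the manufacturer accepts any subset of the offers. He may also take a non-contractible action from a compact metric space. Before transfers, all profits are arbitrary continuous functions of this action and of all trades.

This is a bidding game of the type studied by Segal and Whinston (2003) and Martimort and Stole (2003). By proposition 5(iii), it has a pure-strategy equilibrium that satisfies (1). The products may be substitutes or complements, and the manufacturer may have increasing returns.

### 6.2 Package auctions

A seller allocates finitely many objects so as to maximize revenue, and bidders pay their bids. Each bidder bids on her own bundles, with a zero bid on the empty bundle, but values the entire allocation. By proposition 5(ii), the auction has a pure-strategy equilibrium under a suitable rule for breaking ties.

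If bidders have finite budgets, proposition 3 gives more. Their utilities may be any continuous functions of the allocation and of all payments, strictly decreasing in their own payment. This covers income effects, cross-ownership and the wish to drain a rival's funds.

### 6.3 Sequential auctions

Now let there be finitely many rounds. Each is a finite game with contributions or package bids, whose form may depend on past actions. Play is observed after every round. Payoffs are arbitrary functions of the sequence of actions, plus or minus total payments.

This game has a pure-strategy subgame perfect equilibrium. Argue backward from the last round. Past payments are sunk, so continuation equilibria can be chosen to depend only on past actions. Adding the continuation payoffs to the functions $v_j$ turns the current round into a game covered by proposition 5. The one-shot deviation principle completes the argument.

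Paes Leme et al. (2012) use this induction when one object is sold per round, and in that case they also obtain undominated strategies. Proposition 5 gives existence when each round is a package auction.

## 7 Conclusions

Under assumptions A–C, externalities do not prevent the existence of a pure-strategy equilibrium, however little the principals can contract on. Truthful bids remain the tool for finding one, provided that they take account of the agent's other choices and refer to a fallback utility.

The proof relies on a fixed point theorem and gives no efficient algorithm. It also leaves open which finite games with three or more principals have tie-proof approximate equilibria.

## A Appendix

### Proof of proposition 3

The second statement follows from the first and proposition 2. Steps 1–3 prove the first statement under C1, and step 4 proves it under C2.

**Step 1. A fixed point.**

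Let $A$ be finite. Set $\theta=1/(4n)$ and $L=1+\max_i\max|u_i|$, and fix an integer $k\ge1$. The pairs $(b(\cdot),t)$ with $b(\cdot)$ feasible and $t\in[-L,L]^n$ form a finite product of compact intervals. For each pair define
$$\mu(a)=\frac{e^{kU_0(a)}}{\sum_{a'\in A}e^{kU_0(a')}},\qquad d_i(a)=\min\big\{1,\max\{0,\,k(t_i-U_i(a))\}\big\}.$$
Here $\mu$ is the logit choice rule, a smoothing device familiar from McKelvey and Palfrey (1995). The number $d_i(a)$ measures the disappointment of principal $i$:
$$d_i(a)>0\ \Rightarrow\ U_i(a)<t_i,\qquad\qquad d_i(a)<1\ \Rightarrow\ U_i(a)>t_i-1/k. \tag{2}$$

Let $P_i=E_\mu[d_i]$ and $p_i(s)=E_\mu[d_i\mid a_i=s]$. Since $\mu$ has full support, these are continuous in $(b(\cdot),t)$. Consider the map
$$b_i(s)\mapsto b_i(s)+\theta-p_i(s),\qquad t_i\mapsto t_i+2\theta-P_i,$$
followed by projection of each coordinate on its interval. By Brouwer's theorem it has a fixed point. At this point
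$$b_i(s)<\overline b_i(s)\ \Rightarrow\ p_i(s)\ge\theta,\qquad\qquad b_i(s)>\underline b_i(s)\ \Rightarrow\ p_i(s)\le\theta. \tag{3}$$
If $t_i=-L$, then $P_i=0$ and the map raises $t_i$. If $t_i=L$, then $P_i=1$ and the map lowers $t_i$. So $t_i$ is interior, and
$$P_i=2\theta. \tag{4}$$

**Step 2. Approximate versions of (T1)–(T4).**

Let $\varepsilon_k=\log(|A|/\theta)/k$. Call $a\in F$ *nearly best in $F$* if $U_0(a)\ge\max_FU_0-\varepsilon_k$.

Suppose that $F$ is nonempty, $E\subset F$ and $\mu(E)\ge\theta\mu(F)$. The most likely action in $E$ has probability at least $(\theta/|A|)\max_{a\in F}\mu(a)$. Taking logarithms shows that it is nearly best in $F$. I apply this observation four times, using (2) and $0\le d_i\le1$.

(a) Let $b_i(s)<\overline b_i(s)$. By (3), $\mu(d_i>0\mid a_i=s)\ge\theta$. So some nearly best action in $\{a:a_i=s\}$ has $U_i<t_i$.

(b) Let $b_i(s)>\underline b_i(s)$. By (3), $\mu(d_i<1\mid a_i=s)\ge1-\theta\ge\theta$. So some nearly best action in $\{a:a_i=s\}$ has $U_i>t_i-1/k$.

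(c) By (4),
$$\mu(d_i=1\text{ for some }i)\le\sum_iP_i=\tfrac12 .$$
So some nearly best action in $A$ has $U_i>t_i-1/k$ for all $i$ at once.

(d) Let $Z_i=\{a:b_i(a_i)=\underline b_i(a_i)\}$. By (3), $p_i(s)\le\theta$ for every trade whose bid exceeds its lower bound. Hence the actions outside $Z_i$ contribute at most $\theta$ to $P_i$. Since $P_i=2\theta$, it follows that $\mu(Z_i\cap\{d_i>0\})\ge\theta$. So some nearly best action in $A$ belongs to $Z_i$ and has $U_i<t_i$.

**Step 3. Removing the noise.**

Let $k\to\infty$ along a subsequence on which the fixed points converge to some $(b(\cdot),t)$. A strict inequality between a limit bid and one of its bounds also holds for all large $k$. Since $A$ is finite, I can pass to a further subsequence on which the corresponding actions in (a) and (b), and the actions in (c) and (d), are constant.

Utilities are continuous and $\varepsilon_k\to0$, so nearly best actions become best. Then (a)–(d) give (T1)–(T4), respectively. This proves the result under C1.

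**Step 4. Compact products.**

Now assume C2. For each $k$ and each $j=0,\dots,n$, choose a finite set $S_j^k\subset S_j$ that is within distance $1/k$ of every point of $S_j$. By steps 1–3, the game restricted to $A^k=\prod_jS_j^k$ has a conditionally truthful triple. Denote its bids by $b^k(\cdot)$ and its targets by $t^k\in[-L,L]^n$.

The nonempty compact subsets of a compact metric space form a compact space under the Hausdorff metric. So, along a subsequence, $t^k\to t$ and the graph of each $b_i^k$ converges to a compact set $G_i\subset S_i\times I$. This set projects onto $S_i$. Define
$$b_i(s)=\max\{x:(s,x)\in G_i\}.$$
This function is upper semicontinuous because $G_i$ is compact. It is feasible because the bounds are continuous. Hausdorff convergence gives two properties.

(P1) If $s^k\in S_i^k$ and $s^k\to s$, then $\limsup b_i^k(s^k)\le b_i(s)$. The same holds along subsequences.

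(P2) For every $s\in S_i$ there are $s^k\in S_i^k$ with $s^k\to s$ and $b_i^k(s^k)\to b_i(s)$.

*Limits of optimal actions.* Let $a^k$ be optimal in the $k$-th game. Pass to a subsequence with $a^k\to a$ and $b^k(a^k)\to c$. By (P1), $c\le b(a)$. Take any $a'\in A$ and approximate it coordinate by coordinate, using (P2) for the coordinates $1,\dots,n$. The approximations belong to $A^k$, because $A^k$ is a product. Optimality of $a^k$ then gives, in the limit,
$$u_0(a,c)\ge u_0(a',b(a')).$$
For $a'=a$, assumption A forces $c=b(a)$. Hence $a\in X$, and $u_i(a^k,b^k(a^k))\to U_i(a)$ for every $i$.

Applying this to the equilibrium actions of the finite games gives (T3). Applying it to their fallback actions, and using the continuity of $\underline b_i$, gives (T4).

*Limits of completions.* Fix $i$ and $s$, and take $s^k$ from (P2). Let $a^k$ be a completion of $s^k$ in the $k$-th game. Repeat the preceding argument for actions $a'$ with $a_i'=s$, always using $s^k$ as the $i$-th coordinate of their approximations. It shows that, along a subsequence, $a^k\to a\in R_i(s)$ and $u_i(a^k,b^k(a^k))\to U_i(a)$.

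If $b_i(s)<\overline b_i(s)$, then $b_i^k(s^k)<\overline b_i(s^k)$ for large $k$. Choosing $a^k$ by (T1) in the finite games gives (T1) in the limit. If $b_i(s)>\underline b_i(s)$, then $b_i^k(s^k)>\underline b_i(s^k)$ for large $k$, and choosing $a^k$ by (T2) gives (T2). Q.E.D.

## B Appendix

### B.1 Proof of proposition 2

Let principal $i$ deviate to $b_i'(\cdot)$. Feasibility and (T4) imply
$$b_i'(f^i_i)\ge b_i(f^i_i),\qquad\text{and}\qquad b_i'(s)\le b_i(s)\ \text{ whenever }\ b_i(s)=\overline b_i(s). \tag{5}$$
Let $W$ and $W'$ be the agent's maximal utility before and after the deviation. Since $f^i\in X$, (5) and assumption A give $W'\ge W$.

Suppose $W'=W$. Then $b_i'(f_i^i)=b_i(f_i^i)$, and $f^i$ is still optimal. It gives the deviator $U_i(f^i)\le t_i\le U_i(a^o)$.

Suppose $W'>W$. Let $a'$ be optimal after the deviation, and put $s=a'_i$. Then $b_i'(s)>b_i(s)$, so $b_i(s)<\overline b_i(s)$ by (5). By (T1), there is $a''\in R_i(s)$ with $U_i(a'')\le t_i$. By assumption A and (T3),
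$$u_i(a'',b_i'(s),b_{-i}(a''))<U_i(a'')\le U_i(a^o).$$
Under B1, $a''$ is still a completion of $s$ after the deviation. The agent therefore likes it as much as $a'$, and he can choose it. Under B2, the deviator receives the same utility at $a'$ as at $a''$, and the agent can choose $a'$. In both cases the deviation is unprofitable. Q.E.D.

### B.2 Proof of proposition 4

By (T1), for all $i$ and $s$,
$$b_i(s)+t_i\ge\underline v_i(s). \tag{6}$$
Payments cancel in total surplus. So (T3) and (6) give, for every $a\in A$,
$$V(a^o)=U_0(a^o)+\sum_iU_i(a^o)\ \ge\ v_0(a)+\sum_i\big(b_i(a_i)+t_i\big)\ \ge\ v_0(a)+\sum_i\underline v_i(a_i).$$
The second inequality in (1) follows from $\underline v_i(a_i)\ge v_i(a)-e_i$. Q.E.D.

### B.3 Proof of proposition 5

Let $D=\max_{0\le j\le n}(\max v_j-\min v_j)$ and choose $K>D$. Restrict bids to $[0,K]$ in (i) and (ii), and to $[-K,K]$ in (iii). In (ii) and (iii), set both bounds equal to zero at $o_i$. The bounds are continuous because $o_i$ is isolated. By proposition 3, the bounded game has a conditionally truthful triple.

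All lower bounds are nonpositive, so (T4) gives $t_i\ge\min v_i$. If $b_i(s)=K$, then (T2) gives $K\le\max v_i-t_i\le D$, a contradiction. Hence an upper bound can be reached only at $o_i$.

In (i) and (ii), $b_i(f_i^i)=0$. In (iii), the agent cannot gain by replacing the $i$-th coordinate of $f^i$ with $o_i$. Therefore $b_i(f_i^i)\ge-D>-K$, and (T4) forces $f_i^i=o_i$.

It follows that every deviation in the unbounded game satisfies (5). The proof in B.1 then applies unchanged, since under quasi-linearity the completions of a trade do not depend on the bid for it. Moreover, the agent has an optimal action against every profile, because his utility is upper semicontinuous and finite somewhere. So the triple yields an equilibrium of the unbounded game.

Finally, B.2 uses only (T3) and (6). In (i), (6) follows from (T1). In (iii), it follows from (T1) for $s\ne o_i$, and from (T4) for $s=o_i=f_i^i$. Q.E.D.

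### B.4 Proof of proposition 6

Take the triple constructed in B.3 for contributions. It satisfies (1), the conclusion of (T1) holds at every trade, and $b_i(f_i^i)=0$. For each $i$ and $s$, choose $r_i(s)\in R_i(s)$ with
$$U_i(r_i(s))\le U_i(a^o),\qquad r_i(a_i^o)=a^o.$$
I will perturb the bids so that the agent strictly prefers these completions.

Form a directed graph on $A$. For $i=1,2$ and each $s$, draw an arc of type $i$ from $r_i(s)$ to every other member of $R_i(s)$. Draw an arc of type $0$ from $a^o$ to every other member of $X$. The function $U_0$ is equal at the two ends of every arc, and no arc enters $a^o$.

**Step 1. The graph has no directed cycle.**

Suppose there is a cycle through distinct actions $c^1,\dots,c^q$. It avoids $a^o$, so its arcs have types $1$ and $2$. An arc of type $i$ entering $c$ implies $c\ne r_i(c_i)$, while one leaving $c$ implies $c=r_i(c_i)$. Hence the types alternate, and $q$ is even.

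The arcs of type $i$ split the cycle into pairs of consecutive actions that have the same trade with $i$. Therefore $\sum_l(-1)^lb_i(c^l_i)=0$ for $i=1,2$. Since $U_0$ is constant on the cycle, $\sum_l(-1)^lv_0(c^l)=0$. This contradicts linear independence.

**Step 2. There are functions $\eta_i:S_i\to[0,1]$ such that $\eta_1(a_1)+\eta_2(a_2)$ strictly decreases along every arc.**

Ignoring the range of $\eta_i$, this is a system of strict inequalities $M\eta>0$, where $M$ is an integer matrix with one row per arc. Gordan's theorem states that if it has no solution, then $y^TM=0$ for some nonzero $y\ge0$. Since $M$ is integral, $y$ can be taken rational.

Suppose such a $y$ exists. Let $m(a)$ be the total $y$-weight of the arcs leaving $a$, minus that of the arcs entering $a$. The equation $y^TM=0$ gives $\sum_am(a)(b_1(a_1)+b_2(a_2))=0$. Since $U_0$ is equal at the ends of each arc, also $\sum_am(a)U_0(a)=0$. Subtracting gives $\sum_am(a)v_0(a)=0$, so $m=0$.

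Thus every action entered by an arc of positive weight is also left by one. These arcs contain a directed cycle, contrary to step 1. So the system has a solution. Adding constants and rescaling places its values in $[0,1]$.

**Step 3. The perturbed bids.**

Let $b_i^\delta=b_i+\delta\eta_i$. By step 2, for small $\delta>0$, $a^o$ is the unique optimal action and $r_i(s)$ is the unique completion of $s$.

Let principal $i$ deviate from $b^\delta$ to any $b_i'\ge0$. Let $a'$ be any optimal action afterwards, and put $s=a_i'$. Her own bid does not affect the completions of $s$, so $a'=r_i(s)$.

Let $W=U_0(a^o)$, where all $U_j$ still refer to the unperturbed bids. After the deviation, $f^i$ gives the agent at least $W$, while $a'$ gives him at most $W+b_i'(s)-b_i(s)+\delta$. Hence $b_i'(s)\ge b_i(s)-\delta$. The deviator therefore receives at most
$$U_i(r_i(s))+\delta\le U_i(a^o)+\delta .$$
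Without deviating she receives at least $U_i(a^o)-\delta$. It suffices to take $\delta\le\varepsilon/2$. Q.E.D.

### B.5 Example 3

Fix any nonnegative bids and an optimal action $a$. Let $a[l]$ be the other action that has the same trade with principal $l$ as $a$. Then $a[1],a[2],a[3]$ are the three actions different from $a$. Let $z_l$ be the bid of $l$ on the trade $a_l$ minus her bid on her other trade. Up to a common constant, the agent receives $z_1+z_2+z_3$ from $a$ and $z_l$ from $a[l]$.

Name the principals so that $z_i\le z_j\le z_k$, and put $w=\max\{z_i,0\}$. Optimality of $a$ gives $z_i+z_j\ge0$. Hence $z_k\ge z_j\ge w$, so $j$ and $k$ each pay at least $w$ at $a$.

Let $j$ deviate by bidding $0$ on $a_j$ and $w$ on her other trade. Up to a common constant, the actions $a,a[i],a[j],a[k]$ now give the agent
$$z_i-w+z_k,\qquad z_i,\qquad -w,\qquad z_k .$$
So $a[k]$ is optimal, and there $j$ gains at least $v_j(a[k])-v_j(a)$. The same calculation with $j$ and $k$ interchanged shows that $k$ can gain at least $v_k(a[j])-v_k(a)$.

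One of these two numbers equals $1$. If $a=0$, they are $v_j(k)$ and $v_k(j)$, which are $1$ and $-1$ in some order. Otherwise, by cyclic symmetry, let $a=1$, so that $a[1]=0$, $a[2]=3$ and $a[3]=2$. If $2\in\{j,k\}$, principal 2 induces action $0$ or $2$, and $v_2$ rises from $-1$ to $0$. If $\{j,k\}=\{1,3\}$, principal 1 induces action $2$, and $v_1$ rises from $0$ to $1$. Thus some principal can always gain at least $1$.

Now change all values by at most $\rho$. Let $\sigma_l$ equal $1$ on $\{0,l\}$ and $-1$ elsewhere. The functions $1,\sigma_1,\sigma_2,\sigma_3$ are an orthogonal basis of $R^A$. So the new $v_0$ equals $c_0+\sum_lc_l\sigma_l$ with $|c_l|\le\rho$. Put $g_l=\rho+c_l\sigma_l$, which depends only on $a_l$ and takes values in $[0,2\rho]$.

Bids $b$ in the new game give the agent the same ranking as bids $b+g$ in the original game. Take the deviation $b_j'$ from $b+g$ found above. In the new game, $b_j'+2\rho-g_j$ is nonnegative and induces the same choices. The deviator's initial payment is lower by at most $2\rho$, her new payment is higher by at most $2\rho$, and her gain in $v_j$ is lower by at most $2\rho$. She therefore gains at least $1-6\rho$. Q.E.D.

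## References

Attar, A., Campioni, E. and Piaser, G. (2022). Equilibrium (non-)existence in games with competing principals. Working paper.

Bernheim, B. D. and Whinston, M. D. (1986). Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101, 1–31.

Boultzis, I. (2020). Truthful equilibria in generalized common agency models. arXiv:2007.15942.

Carmona, G. and Fajardo, J. (2009). Existence of equilibrium in common agency games with adverse selection. *Games and Economic Behavior* 66, 749–760.

Chiesa, G. and Denicolò, V. (2009). Trading with a common agent under complete information: A characterization of Nash equilibria. *Journal of Economic Theory* 144, 296–311.

Dixit, A., Grossman, G. M. and Helpman, E. (1997). Common agency and coordination: General theory and application to government policy making. *Journal of Political Economy* 105, 752–769.

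Feng, Z. (2026). Decomposing common agency. arXiv:2604.23971.

Funk, P. (1996). Auctions with interdependent valuations. *International Journal of Game Theory* 25, 51–64.

Jehiel, P. and Moldovanu, B. (1996). Strategic nonparticipation. *RAND Journal of Economics* 27, 84–98.

Martimort, D. and Stole, L. (2003). Contractual externalities and common agency equilibria. *Advances in Theoretical Economics* 3(1).

McKelvey, R. D. and Palfrey, T. R. (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior* 10, 6–38.

Paes Leme, R., Syrgkanis, V. and Tardos, É. (2012). Sequential auctions and externalities. *Proceedings of SODA 2012*. arXiv:1108.2452.

Segal, I. and Whinston, M. D. (2003). Robust predictions for bilateral contracting with externalities. *Econometrica* 71, 757–791.

Simon, L. K. and Zame, W. R. (1990). Discontinuous games and endogenous sharing rules. *Econometrica* 58, 861–872.
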